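# Dimension-free convergence of secant iterations and adaptive sieving for sparse optimization with least-squares constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sieving based secant method of Li, Sun and Yuan [SIAM J. Optim., 34 (2024)] minimizes the $\ell_1$ norm under a least-squares constraint in few iterations, even with millions of variables. Its convergence theory does not say how the iteration counts depend on the problem size. We answer this question in the Gaussian linear model with $m$ observations and between $2m$ and $e^{\sqrt m}$ variables, for solutions with order $m$ nonzero entries. We prove that (i) up to a logarithmic factor in the step length, the value function is strongly semismooth at the root, with a radius and a modulus that do not deteriorate with the dimensions; (ii) a safeguarded secant method finds the exact solution with at most $\log_\tau\log m+O(1)$ regularized subproblems, where $\tau=(1+\sqrt5)/2$; (iii) adaptive sieving has convergence order exactly $3/2$. From a warm start at a small relative distance $\epsilon$, it stops after between $\Lambda-1$ and $\Lambda+3$ rounds, where $\Lambda=\log_{3/2}(\log m/\log(1/\epsilon))$. The same count holds when sieving is applied directly to the constrained problem, and all the reduced problems are then feasible.

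## 1. Introduction

This paper concerns the cost of solving exactly the problem

$$\min_{x\in\mathbb R^n}\{\|x\|_1 \mid \|Ax-b\|\le\varrho\},\tag{CP($\varrho$)}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $0<\varrho<\|b\|$. Level-set methods [1, 5] reduce it to a scalar equation. The version of Li, Sun and Toh [11] computes solutions $x(\lambda)$ of

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1\tag{$\mathrm P_{\rm LS}(\lambda)$}$$

and searches for the root $\lambda^*$ of $\varphi(\lambda):=\|Ax(\lambda)-b\|=\varrho$.

The method SMOP of Li, Sun and Yuan [10] finds this root by secant iterations. It evaluates $\varphi$ by adaptive sieving (AS) [18], which solves the problem on a small set of columns, adds columns that violate the optimality conditions, and repeats. Both loops are short in practice. The $\ell_1$ tests in [10] take at most 27 outer iterations with $n$ up to four million, and the tests in [18] take at most five sieving rounds.

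The available theory explains neither observation. Building on Potra, Qi and Sun [15], the paper [10] proves local superlinear convergence of the secant method for polyhedral gauges. Ma, Ma and Sun [13] extend this to the nuclear norm. The neighborhoods and constants in these results depend on the instance. For the $\ell_1$ norm, they describe the iteration on the one or two smooth pieces of $\varphi$ that contain $\lambda^*$. On such a piece $\varphi^2$ is affine in $\lambda^2$, so almost nothing remains to be done. The work lies in crossing the other pieces, whose number can be exponential [14].

The global bounds for level-set methods in [1, 11] are logarithmic in the accuracy. For AS, only finite termination is proved in [18], and the bounds for a related working set method in [6] concern approximate solutions. Finally, [10] leaves open how to sieve CP($\varrho$) itself, because a reduced problem may be infeasible.

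We study these questions for Gaussian $A$ and $b=Ax^\natural+w$, when the solution has at least a fixed fraction of $m$ nonzero entries. Proposition 3.2 shows that this is the case when $\varrho$ is below the noise level by a fixed factor. It is also the case at the noise level, unless the estimation error is negligible. In the second group of $\ell_1$ tests in [10], every solution has more than $0.08m$ nonzero entries, while $n/m$ ranges from 9 to over 3000. For $n\gg m$, no restricted isometry property holds at this sparsity.

Our results, which hold with probability arbitrarily close to one, are the following.

1. Within relative distance $r\le r_0$ of $\lambda^*$, the derivative of $\varphi$ varies by a factor $1+O(r\log^2(1/r))$. Neither $r_0$ nor the constant depends on $m$ or $n$ (Theorem 4.4).
2. A safeguarded secant method solves CP($\varrho$) exactly, from scratch, with $\log_\tau\log m+O(1)$ evaluations of $\varphi$ (Theorem 5.1).
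3. Warm-started sieving has order exactly $3/2$, and its number of rounds is given by an explicit formula up to $\pm2$. This holds both for $\mathrm P_{\rm LS}$ and for a sieve applied directly to CP (Theorem 6.2).

The proofs rest on a description of the active columns. They share a large component along the residual. After it is removed, they are well conditioned, even together with any small set of nearly active columns.

Several tools have earlier sources. The change of variables to the solution and its subgradient is in the spirit of Zhou [19]. Counting the constraints violated by leave-one-out solutions goes back to Clarkson [7]. Following the smoothed analysis of Li and Singer [12], Sharma [16] counts the pieces of the Lasso path by conditioning on all columns but one and applying a Gaussian crossing identity. Lemma 4.3 is a weighted estimate of that kind. Our conclusions are analogous to mesh independence for semismooth Newton methods [9].

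Section 2 collects preliminaries, and Section 3 describes the solution. Section 4 bounds the variation of the Jacobian of $\varphi$. Sections 5 and 6 treat the secant method and sieving. Section 7 concludes.

**Notation.** The columns of $A$ are $a_1,\dots,a_n$, and $A_J$ consists of those indexed by $J\subseteq[n]$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_0$ for the size of the support, and $\bar\Phi$ for the standard normal tail. The relation $f\asymp g$ means $cg\le f\le Cg$. We put

$$\alpha:=\sqrt{\log(en/m)},\qquad \theta_0:=\sqrt{2\log\big(n/(m\alpha)\big)},\qquad \omega(r):=r\log^2(1/r).$$

For $n\ge 2m$, we have $\theta_0\asymp\alpha$ and $e^{-\theta_0^2/2}=m\alpha/n$.

## 2. Preliminaries

### 2.1. The solution path

A problem is *restricted to* $I\subseteq[n]$ if the constraint $x_{I^c}=0$ is added. Let $x$ be supported in $I$, and put $y=b-Ax$ and $z=y/\lambda$. Then $x$ solves the restricted $\mathrm P_{\rm LS}(\lambda)$ if and only if

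$$|a_j^Tz|\le1\ \ (j\in I),\qquad a_j^Tz=\operatorname{sign}x_j\ \ (x_j\neq0).\tag{2.1}$$

If also $\|y\|=\varrho$, then $x$ solves the restricted CP($\varrho$). We call $z$ the *dual vector*.

The residual $y$ is the projection of $b$ onto a convex set containing $0$. Hence it is 1-Lipschitz in $b$, and $\|y\|,\|Ax\|\le\|b\|$. As $\lambda$ decreases, $\|y\|$ does not increase and $\|x\|_1$ does not decrease [10, Section 3].

Suppose that $(A,b)$ has a density. Almost surely, for every $I$, the solution is unique, continuous and piecewise affine in $\lambda$, and the columns in its support are independent [17].

Moreover, at each $\lambda$ at most one index has both $x_j=0$ and $|a_j^Tz|=1$. Indeed, for given support and signs, one such equation leaves finitely many nonzero values of $z$, and a second equation then has probability zero. Thus exactly one index enters or leaves at each breakpoint.

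Define $F(\ell):=\varphi(\sqrt\ell)^2$ and $\ell^*:=(\lambda^*)^2$. A dot denotes differentiation with respect to $-\log\lambda$. We call $\lambda\varphi'/\varphi$ the *elasticity*. On a piece with support $S$ and signs $s$, let $P^S$ be the projector onto $(\operatorname{range}A_S)^\perp$, and let $h^S=A_S(A_S^TA_S)^{-1}s$. This vector is the HS-Jacobian of $y(\cdot)$ from [10, Section 4].

**Lemma 2.1.** *The following hold on a piece with support $S$.*

(i) *We have $y=P^Sb+\lambda h^S$, $F'=\|h^S\|^2$ and $\dot z=P^Sz$. The elasticity equals $\|h^S\|^2/\|z\|^2\le1$.*

(ii) *For every nonzero $a\in\operatorname{range}A_S$, we have $\|h^S\|\ge a^Tz/\|a\|$.*

(iii) *At a breakpoint between the supports $S$ and $S\cup\{j\}$, the jump of $F'$ has size $(a_j^TP^Sz)^2/\|P^Sa_j\|^2$.*

*Proof.* By (2.1), $h^S$ is the projection of $z$ onto $\operatorname{range}A_S$. Also $P^Sy=P^Sb$. This gives (i) and (ii). The quantity $\|z\|^2=\|P^Sz\|^2+\|h^S\|^2$ is continuous, so the jump has size $\|P^Sz\|^2-\|P^{S\cup\{j\}}z\|^2$. This gives (iii). ∎

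In particular, $F$ is piecewise affine. With $a=Ax$, part (ii) gives $F'\ge\|x\|_1^2/\|Ax\|^2$, which is the lower bound of [13, Theorem 1].

### 2.2. The Gaussian model

Fix $R\ge4$ and $\delta\in(0,1)$. The following assumption is in force throughout.

**Assumption A.** The entries of $A$ and of $w\in\mathbb R^m$ are independent standard normal variables, and $b=Ax^\natural+w$. The vector $x^\natural$ and the level $\varrho$ are deterministic, and

$$\|x^\natural\|\le R,\qquad \varrho\ge\sqrt m/R,\qquad 2m\le n\le e^{\sqrt m}.$$

Let $x^*$ solve CP($\varrho$), with $x^*=0$ if $\|b\|\le\varrho$. Define the event

$$\mathcal D:=\{\|x^*\|_0\ge m/R\}.$$

All constants are positive and depend only on $R$ and $\delta$. We take $m$ large in terms of these two numbers. A statement holds **typically** if the probability that $\mathcal D$ occurs and the statement fails is at most $\delta$. Since $\delta$ is arbitrary, finitely many typical statements can be combined.

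Let $\mathcal G$ be the event on which the following hold:

- (G1) $\big|\|w\|^2-m\big|\le m^{3/4}$, and $\|b\|,\ \max_j\|a_j\|\le C\sqrt m$.
- (G2) $\|A_J\|\le C\alpha\sqrt m$ whenever $|J|\le m$.
- (G3) Every $v\in\mathbb R^m$ equals $Ax$ for some $x$ with $\|x\|_1\le C\|v\|/\alpha$.
- (G4) $\sqrt m\,\|x\|\le C(\|Ax\|+\alpha\|x\|_1)$ for all $x$.

Then $\mathbb P(\mathcal G)=1-o(1)$. The first two properties follow from Gaussian concentration and a union bound. Property (G3) is the quotient property [8, Chapter 11]. Property (G4) follows from the robust null space property of order $cm/\alpha^2$ [8, Chapters 6 and 9].

Let $\mathcal F_j$ be generated by $b$ and the columns other than $a_j$. The vector $\tilde w_j:=w+x_j^\natural a_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$,

$$a_j\sim N(\mu_j,\sigma_j^2I),\qquad \sigma_j^2=\frac1{1+(x_j^\natural)^2},\qquad \mu_j=\sigma_j^2x_j^\natural\tilde w_j.\tag{2.2}$$

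Put $\nu_j:=\sqrt m\,|x_j^\natural|$. Then $\sum_j\nu_j^2\le R^2m$, and $\|\mu_j\|\le C\nu_j$ on $\mathcal G$. For an $\mathcal F_j$-measurable unit vector $v$, the conditional density of $|a_j^Tv|$ at $t\ge0$ is at most

$$C\exp\big(-(t-|\mu_j^Tv|)^2/2\big).\tag{2.3}$$

A superscript $(j)$ refers to the problem with the same $b$ and with column $j$ deleted. By (2.1), the two problems have the same solution if and only if $|a_j^Tz^{(j)}|\le1$.

## 3. Properties of the solution to CP($\varrho$)

On the event $\|b\|>\varrho$, let $x^*$ have support $K$, signs $s$, residual $y^*$ and dual vector $z^*$. Put

$$k=|K|,\quad u=y^*/\varrho,\quad \theta=\lambda^*/\varrho,\quad g=A^Tu,\quad q=x^\natural-x^*.$$

Thus $z^*=u/\theta$, $g_K=\theta s$ and $\|g\|_\infty=\theta$. Let the columns of $U=U(u)$ form an orthonormal basis of $u^\perp$. With $B=U^TA$, we have $A=ug^T+UB$.

We first show that $B$ remains almost Gaussian when the solution is given.

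**Lemma 3.1.** *Let $\Gamma$ be the law of an $(m-1)\times n$ matrix with independent rows $N(0,(I+qq^T)^{-1})$. For every measurable set $\mathcal E$ of matrices, which may depend on $(x^*,u,g)$,*

$$\mathbb P(B\in\mathcal E\mid x^*,u,g)\le m\,\Gamma(\mathcal E)^{1/2}.$$

*Proof.* Fix $K$ and $s$. Let the columns of $V$ form an orthonormal basis of $\{v\mid v_{K^c}=0,\ s^Tv_K=0\}$, and put $D=\det(V^TA^TAV)$.

For almost every fixed $A$, the vectors $b$ that produce the pattern $(K,s)$ are uniquely written as $b=Ax+\varrho u$. Here $x$ has this pattern, $\|u\|=1$, and $g=A^Tu$ satisfies $g_K=\theta s$ with $\theta=\|g\|_\infty$. In particular, $u$ lies in the unit sphere of $(\operatorname{range}AV)^\perp$.

The tangent space of this sphere is orthogonal to $\operatorname{range}AV$ and to $u$. The component of $A_Ks/\sqrt k$ along $u$ is $\theta\sqrt k$. So the map $(x_K,u)\mapsto b$ has Jacobian $\varrho^{m-k}\theta\sqrt{kD}$.

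Next we exchange the integrations over $A$ and $u$ on the set $\{V^TA^Tu=0\}$. On this set, the map $(A,u)\mapsto V^TA^Tu$ has Jacobian $\sqrt D$ with respect to $u\in S^{m-1}$, and Jacobian $1$ with respect to $A$. By the coarea formula, the exchange contributes another factor $\sqrt D$. Since $w=\varrho u-Aq$, the joint density of $(x^*,u,g,B)$ for this pattern is proportional to

$$\theta\,D\,\exp\Big(-\tfrac12\big[\|g\|^2+(\varrho-g^Tq)^2+\|B\|_F^2+\|Bq\|^2\big]\Big).$$

The constraints involve only $x^*$ and $g$, and $D=\det(V^TB^TBV)$. Hence the conditional law of $B$ has density $D/\mathbb E_\Gamma D$ with respect to $\Gamma$.

Under $\Gamma$, the Wishart determinant $D$ is a constant times a product of independent $\chi^2_d$ variables with $m-k<d<m$. Therefore

$$\mathbb E_\Gamma D^2/(\mathbb E_\Gamma D)^2=\prod_d\frac{d+2}{d}\le m^2.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

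The next formula is the analogue for CP($\varrho$) of the relation behind the Lasso risk estimator of [3].

**Proposition 3.2.** *With probability $1-o(1)$, either $\|b\|\le\varrho$, or $\|q\|\le C$, $w^Tu\ge c\sqrt m$ and*

$$m-k=\frac{\varrho\sqrt m}{\sqrt{1+\|q\|^2}}+O(m^{3/4}).$$

*In particular, $\mathbb P(\mathcal D)=1-o(1)$ if $\varrho\le(1-2/R)\sqrt m$.*

*Proof.* Property (G3) gives $\|x^*\|_1\le C\sqrt m/\alpha$, and (G4) then gives $\|q\|\le C$.

We have $U^Tw=-Bq$. Under $\Gamma$, the variable $\|Bq\|^2$ is distributed as $\|q\|^2(1+\|q\|^2)^{-1}\chi^2_{m-1}$. By Lemma 3.1 and (G1), with probability $1-o(1)$,

$$(w^Tu)^2=\|w\|^2-\|Bq\|^2=\frac m{1+\|q\|^2}+O(m^{3/4}).\tag{3.1}$$

Now fix $A$ and regard $y^*$ as a function of $w$, with $y^*=b$ when $\|b\|\le\varrho$. This function is continuous and semialgebraic. By Lemma 2.1, its Jacobian is almost everywhere either the identity or

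$$\mathcal J=P^K-\frac{h^K(P^Kb)^T}{\lambda^*\|h^K\|^2}.$$

For fixed $A$ of rank $m$, the number $\lambda^*=\|A^Ty^*\|_\infty$ is bounded away from zero, and $\|P^Kb\|\le\varrho$. So $\mathcal J$ is bounded, and $y^*$ is Lipschitz. Moreover, $\mathcal J^2=\mathcal J$ and $\operatorname{tr}\mathcal J=m-k$.

For Lipschitz $f$, the second-order Stein formula [4] states that

$$\mathbb E\big(w^Tf(w)-\operatorname{div}f(w)\big)^2=\mathbb E\|f(w)\|^2+\mathbb E\operatorname{tr}\big[(\nabla f(w))^2\big].$$

For $f=y^*$, the right side averages over $A$ to at most $Cm$. Thus $\varrho\,w^Tu=m-k+O(m^{3/4})$ with probability $1-o(1)$. Since $m-k\ge0$, this and (3.1) show that $w^Tu$ is positive and give the formula. ∎

For $j\notin K$, define the scaled slack $\xi_j:=\theta(\theta-|g_j|)$. Given $\eta>0$, we call a set $N\subseteq K^c$ **light** if

$$|N|\le\eta m\quad\text{and}\quad\sum_{j\in N}\xi_j\le\eta m.$$

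**Proposition 3.3.** *There is a constant $\eta>0$ such that typically $\mathcal G$ occurs and the following hold.*

(i) *We have $m/R\le k\le(1-c)m$, $w^Tu\ge c\sqrt m$, $\theta\asymp\alpha$ and $\lambda^*\asymp\alpha\sqrt m$.*

(ii) *The set $K^+:=\{j\mid |x_j^*|\ge c/(\alpha\sqrt m)\}$ has at least $k/2$ elements.*

(iii) *We have $|\theta^2-\theta_0^2|\le C$.*

(iv) *For every light $N$, the matrix $B_{K\cup N}$ has full column rank, and its singular values lie in $[c\sqrt m,3\sqrt m]$.*

*Proof.* (i) Applying (G3) to $u$ gives $\theta\ge c\alpha$. By (G2), $\theta\sqrt k=\|A_K^Tu\|\le C\alpha\sqrt m$. The rest follows from Proposition 3.2 and $\varrho\asymp\sqrt m$.

(ii) Let $M$ be a large constant, $p$ a large integer, and $\zeta=1/(pM\alpha\sqrt m)$. Fix $A$, a sign $\varsigma$, and an index $j$ with $\|a_j\|\le M\alpha\sqrt m$. If $\varsigma x^*_j>0$ and $t>0$, then replacing $w$ by $w+t\varsigma a_j$ increases $\varsigma x_j^*$ by $t$, by (2.1). Consider

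$$E=\{w\mid 0<\varsigma x_j^*\le\zeta,\ |a_j^Tw|\le M\alpha\sqrt m\}.$$

The translates $E+l\zeta\varsigma a_j$, $0\le l<p$, are disjoint subsets of $\{\varsigma x_j^*>0\}$. Each has at least $e^{-3/2}$ times the Gaussian measure of $E$.

Sum over $j$ and $\varsigma$, and use $k\le m$. The expected number of indices for which such an event $E$ occurs is at most $5m/p$. For large $p$, this number is typically below $k/4$.

On $\mathcal G$ we have $\|A_K^Tw\|\le C\alpha m$. For large $M$, at most $k/4$ indices in $K$ therefore have $|a_j^Tw|>M\alpha\sqrt m$. This proves (ii).

(iii) We work on the event $\|b\|>\varrho$, which belongs to every $\mathcal F_j$. We have $j\in K$ exactly when $|a_j^Tu^{(j)}|>\theta^{(j)}$. For $j\notin K$, we have $\theta^{(j)}=\theta$. By (2.2),

$$m\ge\mathbb Ek\ge\mathbb E\sum_j\bar\Phi(\theta^{(j)}/\sigma_j)\ge\mathbb E\sum_{j\notin K}\bar\Phi(\theta/\sigma_j).$$

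At least $n/4$ indices outside $K$ satisfy $(x_j^\natural)^2\le4R^2/n$. For these, $\theta^2/\sigma_j^2\le\theta^2+1$ by (i). Markov's inequality shows that typically $ne^{-\theta^2/2}/\alpha\le Cm$, that is, $\theta^2\ge\theta_0^2-C$.

For the converse, note that at least $k/2$ indices $j\in K$ satisfy $|x_j^*|\le2\|x^*\|_1/k\le C/(\alpha\sqrt m)$. Take such an index, and put $b'=b-x_j^*a_j$. Then $\|b'-b\|\le C$.

The problem with data $b'$ and without column $j$ has residual $y^*$ at $\lambda^*$. For $\lambda\le\lambda^*$, its solutions have $\ell_1$ norm at least $c\sqrt m/\alpha$, by (ii). By Lemma 2.1(ii), its function $F$ has slope at least $c/\alpha^2$ there. Replacing $b'$ by $b$ changes this function by at most $C\sqrt m$. Consequently the root $\ell^{(j)}$ of the problem without column $j$ satisfies $\ell^*-\ell^{(j)}\le C\alpha^2\sqrt m$. Dividing by $\varrho^2$ and using $\alpha^2\le 2\sqrt m$ gives

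$$(a_j^Tu^{(j)})^2>(\theta^{(j)})^2\ge\theta^2-C\quad\text{for at least $k/2$ indices }j.\tag{3.2}$$

Let $\vartheta^2=\theta_0^2+M$ with $M$ large. The probability that $\mathcal G$ occurs and $|a_j^Tu^{(j)}|\ge\vartheta$ is at most $2\bar\Phi(\vartheta-C\nu_j)$. If $\nu_j\le1/\vartheta$, this is at most $Ce^{-\vartheta^2/2}/\vartheta$. Otherwise it is at most $C\nu_j^2/\vartheta^2$, as one sees by separating the cases $C\nu_j\le\vartheta/2$ and $C\nu_j>\vartheta/2$.

The sum of these probabilities is at most $Cm(e^{-M/2}+1/M)$. So typically fewer than $k/2$ indices have $|a_j^Tu^{(j)}|\ge\vartheta$. By (3.2), $\theta^2\le\vartheta^2+C$.

(iv) We first show that typically

$$\sum_{j\notin K}e^{-2\xi_j}\le Cm.\tag{3.3}$$

Condition on $\mathcal F_j$. Assume that $\theta^{(j)}$ satisfies the bounds in (i) and (iii), and that $\|\mu_j\|\le C\nu_j$. By (2.3), the density of $|a_j^Tu^{(j)}|$ at $\theta^{(j)}-t$ is at most $C(m\alpha/n)\exp(\theta^{(j)}t+C\alpha\nu_j)$. So the conditional expectation of $e^{-2\xi_j}\mathbf 1_{j\notin K}$ is at most $\min\{1,C(m/n)e^{C\alpha\nu_j}\}$. We sum these bounds over three classes of indices.

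- Those with $\nu_j\le1/\alpha$ contribute at most $Cm$.
- At most $R^2m\alpha^2$ indices have $1/\alpha<\nu_j\le1$. Each contributes at most $Ce^{-\alpha^2+C\alpha}$.
- At most $R^2m$ indices have $\nu_j>1$. Each contributes at most 1.

The total is at most $Cm$, and Markov's inequality gives (3.3).

Every light set satisfies $1\le e^{2\eta m}\prod_{j\in N}e^{-2\xi_j}$. Under (3.3), the number of light sets is therefore at most

$$e^{2\eta m}\sum_{i\le\eta m}\frac{(Cm)^i}{i!}\le(e^3C/\eta)^{\eta m}.$$

These sets are determined by $(x^*,g)$. For small $\eta$, each has $|K\cup N|\le(1-c)m$. The row covariance under $\Gamma$ lies between $cI$ and $I$, because $\|q\|\le C$.

By the standard bounds on Gaussian singular values [8, Chapter 9], the assertion fails for a given $N$ with $\Gamma$-probability at most $2e^{-cm}$. Here $c$ does not depend on $\eta$. Choose $\eta$ small, take a union bound, and apply Lemma 3.1. ∎

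## 4. The HS-Jacobian of $\varphi(\cdot)$ near the root

We first draw two deterministic consequences of Proposition 3.3.

Call $v\in\mathbb R^m$ **tangential** if $a_j^Tv=0$ for at least $k/4$ indices $j\in K$. Given a constant $C_*$, call a pair $(z,v)$ **admissible** if $\theta'=1/\|z\|$ and $u'=z/\|z\|$ satisfy

$$|\theta'^2-\theta_0^2|\le C_*,\qquad w^Tu'\ge\sqrt m/C_*,\qquad |v^Tu'|\le C_*\|v\|/\alpha.$$

For $L\subseteq K$ with $|L|\ge k/4$, put $\bar a_L:=A_Ls_L/|L|$. Since $\|B_K\|\le3\sqrt m$,

$$u^T\bar a_L=\theta,\qquad\|\bar a_L-\theta u\|\le C.\tag{4.1}$$

**Lemma 4.1.** *Assume the conclusions of Proposition 3.3. There are constants $r_1$ and $C_*$ such that the following hold whenever $v$ and $z-z^*$ are tangential and $\|z-z^*\|\le r_1/\alpha^2$.*

(i) *The pair $(z,v)$ is admissible.*

(ii) *For every light $N$, we have $\|A_N^Tv\|\le C\sqrt m\|v\|$.*

(iii) *Let $N\subseteq K^c$ have at most $\eta m$ elements, all with $|a_j^Tz|\ge1$. Then $N$ is light, and $\sum_{j\in N}\xi_j\le\sqrt{m|N|}$.*

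*Proof.* A tangential vector $v$ is orthogonal to some $\bar a_L$. By (4.1), $|u^Tv|\le C\|v\|/\alpha$.

Applied to $z-z^*$, this gives $\theta^2\|z\|^2=1+O(r_1/\alpha^2)$. Also $\|u'-u\|\le Cr_1/\alpha$. Part (i) follows for small $r_1$.

Part (ii) follows from $A_N^Tv=(u^Tv)g_N+B_N^TU^Tv$ and $\|g_N\|\le\theta\sqrt m$.

In (iii), we have $\xi_j\le\theta^2|a_j^T(z-z^*)|$ for $j\in N$. By (ii), every light subset $N'\subseteq N$ satisfies

$$\sum_{j\in N'}\xi_j\le Cr_1\sqrt{m|N'|}\le\tfrac\eta2\sqrt{m|N'|}\le\eta m/2$$

if $r_1$ is small. A single $\xi_j$ is at most $\theta^2\le\eta m/2$. So $N'$ remains light when an element of $N$ is added, and induction proves (iii). ∎

For $I\supseteq K$, let $x_I(t)$ and $z_I(t)$ be the solution and the dual vector of $\mathrm P_{\rm LS}(e^{-t}\lambda^*)$ restricted to $I$. At $t=0$ they equal $x^*$ and $z^*$. An index $j\in K$ *keeps its sign* in a vector $x$ if $s_jx_j>0$.

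**Lemma 4.2.** *Assume the conclusions of Proposition 3.3. There is a constant $r_2$ such that the following hold for every $I\supseteq K$.*

(i) *Consider a subinterval of $[-r_2,r_2]$ containing $0$, at each point of which at least $k/4$ indices keep their signs. On this interval, $z_I(t)-z^*$ and $\dot z_I(t)$ are tangential, and*

$$\|\dot z_I(t)\|\le C/\alpha^2,\qquad\|z_I(t)-z^*\|\le r_1/\alpha^2.$$

*Moreover, $F'\asymp\alpha^{-2}$ for the restricted problem, and its elasticity is at least a constant $c_1$.*

(ii) *If $I\setminus K$ is light, then for every $|t|\le r_2$, all but at most $k/8$ indices of $K^+$ keep their signs. In particular, (i) applies to the whole interval.*

*Proof.* (i) Let $L$ be the set of indices that keep their signs at $t$. Tangentiality follows from (2.1). Since $P^S\bar a_L=0$, (4.1) gives

$$\|\dot z_I(t)\|\le\|z_I(t)-\bar a_L/\theta^2\|\le\|z_I(t)-z^*\|+C/\alpha^2.$$

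Gronwall's inequality proves the two bounds for small $r_2$. By Lemma 2.1(ii),

$$c/\alpha\le1/\|\bar a_L\|\le\|h^S\|\le\|z_I(t)\|\le C/\alpha.$$

This proves the remaining assertions.

(ii) We have $B(x_I(t)-x^*)=-e^{-t}\lambda^*U^T(z_I(t)-z^*)$. As long as (i) applies, Proposition 3.3(iv) gives $\|x_I(t)-x^*\|\le C|t|/\alpha$. So at most $Ct^2m\le k/8$ indices of $K^+$ lose their signs. By continuity, the same bound holds at the end of any interval on which (i) applies. Keeping a sign is an open condition, so the interval extends to $[-r_2,r_2]$. ∎

The next lemma bounds how often, and how fast, a moving dual vector crosses the constraints. It will be applied both to the solution path and to the sieving iterates.

**Lemma 4.3.** *Let $r,\beta>0$ be deterministic. For each $j$, let $z^{(j)}(t)$ be a piecewise smooth parametrization of finitely many line segments, and let $T_j\subset\mathbb R$ have measure at most $r$. Assume that both are $\mathcal F_j$-measurable.*

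*For $p\in\{0,2\}$, let $X_p$ be the sum of $|a_j^T\dot z^{(j)}(t)|^p$ over all $j$ and all $t\in T_j$ such that*

$$|a_j^Tz^{(j)}(t)|=1,\qquad\|\dot z^{(j)}(t)\|\le\beta/\alpha^2,\qquad(z^{(j)}(t),\dot z^{(j)}(t))\text{ is admissible}.$$

*Then $\mathbb E[X_p\mathbf 1_{\mathcal G}]\le Cmr\beta^{p+1}\alpha^{-2p}$, where $C$ does not depend on $r$ or $\beta$.*

*Proof.* Write $v=\dot z^{(j)}(t)$, and define $\theta'$ and $u'$ from $z^{(j)}(t)$. At a counted crossing, $\tilde w_j^Tu'\ge w^Tu'-R\theta'\ge c\sqrt m$. So on $\mathcal G$,

$$c\nu_j\le|\mu_j^Tu'|\le\|\mu_j\|\le C\nu_j.\tag{4.2}$$

Replace $\mathcal G$ and the condition on $w^Tu'$ by (4.2). This can only increase the sum. Apart from the crossing itself, all conditions on $t$ are now $\mathcal F_j$-measurable.

We apply Rice's formula [2], which on a segment is a change of variables. The conditional expectation of the $j$th sum is the integral, over these $t$, of

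$$\theta'f_j(t)\ \mathbb E\big[\,|a_j^Tv|^{p+1}\ \big|\ \mathcal F_j,\ |a_j^Tu'|=\theta'\big],$$

where $f_j(t)$ is the conditional density of $|a_j^Tu'|$ at $\theta'$.

Let $v_\perp$ be the part of $v$ orthogonal to $u'$. At a crossing, $a_j^Tv=\pm\theta'u'^Tv+a_j^Tv_\perp$. The first term is $O(\|v\|)$ by admissibility. The second is conditionally independent of $a_j^Tu'$. By (2.2) and (4.2), the conditional moment is at most $C\|v\|^{p+1}(1+\nu_j)^3$.

We claim that

$$f_j(t)(1+\nu_j)^3\le C\alpha\,(m/n+\nu_j^2).\tag{4.3}$$

Indeed, for a large constant $M$, (2.3) and (4.2) give the following bounds.

- If $\nu_j\le1/\alpha$, then $f_j\le C\alpha m/n$.
- If $1/\alpha<\nu_j\le1$, then $f_j\le C\alpha e^{-\alpha^2+C\alpha}\le C/\alpha$.
- If $1<\nu_j\le M\alpha$, then $f_j\le C$.
- If $\nu_j>M\alpha$, then $f_j\le Ce^{-c\nu_j^2}$.

Each of these implies (4.3). The right sides of (4.3) sum to at most $C\alpha m$. Hence the expectation is at most $Cr\alpha^2m(\beta/\alpha^2)^{p+1}$. ∎

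**Theorem 4.4.** *There is a constant $r_0$ such that the following hold typically.*

(i) *For every $0<r\le r_0$, any two slopes $H$ and $H'$ of $F$ on the interval $|\ell/\ell^*-1|\le r$ satisfy $H\asymp\alpha^{-2}$ and*

$$|H/H'-1|\le C\alpha^{-2}\,\omega(r).$$

(ii) *The function $F$ is affine on the interval $|\ell/\ell^*-1|\le c/m$.*

*Proof.* Apply Lemma 4.3 to the dual paths of the problems without column $j$, parametrized by $-\log\lambda$. Take for $\beta$ the constant in the bound on $\dot z$ in Lemma 4.2. Let $T_j$ be the set where $|\log(\varphi^{(j)}/\varrho)|\le r$ and the elasticity is at least $c_1$. Since $\varphi^{(j)}$ is monotone, $T_j$ has measure at most $2r/c_1$. Denote the resulting sums by $X_p(r)$.

By Markov's inequality, there are constants $r_0<r_2$, $c$ and $C$ such that typically

$$X_0(r_0)+1\le\min\{\eta m,k/2\},\qquad X_0(c/m)=0,$$
$$X_2(2^{-i})\le Cm\,i^22^{-i}\alpha^{-4}\quad\text{for all }i\ge1.$$

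We claim that every breakpoint $\lambda=e^{-t}\lambda^*$ of the full path with $|t|\le r_0$ is counted in $X_p(r)$ for all $r\ge|t|$. Go through the breakpoints on either side of $0$ in order, and suppose that the earlier ones are counted. Then at most $\min\{\eta m,k/2\}$ indices have entered or left, up to and including the present breakpoint. So Lemma 4.2(i) applies with $I=[n]$, up to and slightly beyond $t$.

Let $S$ and $S\cup\{j\}$ be the adjacent supports. On the side with support $S$, the path coincides with the path without column $j$, and $|a_j^Tz|=1$ at the breakpoint. Admissibility follows from Lemma 4.1(i). Finally, $|\log(\varphi/\varrho)|\le|t|$, because the elasticity is at most 1. This proves the claim.

By Lemma 4.1(iii), the set $(S\cup\{j\})\setminus K$ is light. Hence $\|P^Sa_j\|\ge c\sqrt m$. By Lemma 2.1(iii), the total variation of $F'$ over $|t|\le r$ is at most $CX_2(r)/m\le C\alpha^{-4}\omega(r)$.

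We have $F'\asymp\alpha^{-2}$, and $|\ell/\ell^*-1|\le r\le1/2$ implies $|t|\le r$. This proves (i). Part (ii) follows from $X_0(c/m)=0$. ∎

**Remark 4.5.** We have $\varphi'=\lambda F'(\lambda^2)/\varphi$. Within relative distance $r$ of $\lambda^*$, the ratio $\lambda/\varphi$ varies by a factor $1+O(r)$. So $\varphi'$ varies by a factor $1+O(\omega(r))$. For $r=|\lambda/\lambda^*-1|\le c$ and every $v\in\partial\varphi(\lambda)$, this gives

$$|\varphi(\lambda)-\varphi(\lambda^*)-v(\lambda-\lambda^*)|\le C\varrho\,r^2\log^2(1/r).$$

Up to the logarithm, this is strong semismoothness with a dimension-free radius and modulus.

## 5. A secant method for CP($\varrho$)

We apply the secant method to the piecewise affine function $F$:

$$\ell_{i+1}=\ell_i-\frac{\ell_i-\ell_{i-1}}{F(\ell_i)-F(\ell_{i-1})}\big(F(\ell_i)-\varrho^2\big).\tag{5.1}$$

The following safeguard uses none of the constants in our analysis.

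**Algorithm 1** (a secant method with exact termination). Stop whenever an evaluation gives $F(\ell)=\varrho^2$, and return $x(\sqrt\ell)$.

- **Step 0.** Starting from $\ell=\alpha^2\varrho^2$, double or halve $\ell$ until two consecutive values bracket the root.
- **Step 1.** Bisect the bracket once. Let $\ell_{-1}$ and $\ell_0$ be the new endpoints.
- **Step 2.** Iterate (5.1). Return to Step 1 if $\ell_{i+1}\le0$ or $|F(\ell_{i+1})-\varrho^2|>\frac12|F(\ell_i)-\varrho^2|$.

**Theorem 5.1.** *Let $\tau=(1+\sqrt5)/2$. Typically, Algorithm 1 returns the exact solution of CP($\varrho$) after solving at most $\log_\tau\log m+C$ problems $\mathrm P_{\rm LS}(\lambda)$.*

*Proof.* Put $e_i=|\ell_i/\ell^*-1|$. In terms of divided differences,

$$\ell_{i+1}-\ell^*=(\ell_i-\ell^*)\Big(1-\frac{F[\ell_i,\ell^*]}{F[\ell_i,\ell_{i-1}]}\Big).$$

Divided differences are averages of slopes. If $e_i,e_{i-1}\le r_0$, Theorem 4.4 therefore gives

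$$e_{i+1}\le C_1e_i\,\omega(\max\{e_i,e_{i-1}\})$$

for some $C_1\ge1$.

Choose $r_3\le\min\{r_0,e^{-2}\}$ with $4C_1\omega(r_3)\le1/2$. Suppose that two consecutive errors are at most $r_3$. From then on $e_{i+1}\le e_i/8$, and the test in Step 2 never fails. Once $e_i\le e_{i-1}$, we have $C_1e_i\omega(e_{i-1})\ge e_i^2$. Since $\omega$ increases on $(0,e^{-2}]$,

$$\omega(e_{i+1})\le C_1e_i\,\omega(e_{i-1})\log^2(e_i^{-2})=4C_1\,\omega(e_i)\,\omega(e_{i-1}).$$

Thus the numbers $E_i=4C_1\omega(e_i)\le1/2$ satisfy $E_{i+1}\le E_iE_{i-1}$. So $\log(1/E_i)$ grows at least like the Fibonacci numbers. After $\log_\tau\log m+C$ steps, two consecutive iterates lie in the interval of Theorem 4.4(ii). The next iterate is $\ell^*$.

It remains to bound the earlier work. Step 0 takes $O(1)$ evaluations, because $\ell^*=\theta^2\varrho^2\asymp\alpha^2\varrho^2$. After $O(1)$ executions of Step 1, both endpoints have error at most $r_3$.

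Every residual $|F(\ell)-\varrho^2|$ is at most $Cm$. By monotonicity, a point with error greater than $r_3$ has residual at least $c\alpha^{-2}r_3\ell^*\ge cm$. So a run of Step 2 that survives a certain constant number of steps never fails afterwards. The abandoned runs therefore cost $O(1)$ evaluations in total. ∎

**Remark 5.2.** By Remark 4.5, the same recursion holds for the secant iteration on $\varphi$ used in [10]. From a dimension-free neighborhood of $\lambda^*$, it reaches relative error $\varepsilon$ in $\log_\tau\log(1/\varepsilon)+O(1)$ steps. For Newton's method with the HS-Jacobian, the recursion becomes $E_{i+1}\le E_i^2$, and the base $\tau$ is replaced by 2.

## 6. An adaptive sieving method for CP($\varrho$)

Sieving is normally started from the solution of a neighboring problem, both within SMOP and in path generation. We start from the solution $x^*$ of CP($\varrho$). For a deterministic $\epsilon$ of either sign, the *target* is one of the problems

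$$\mathrm P_{\rm LS}(e^{-\epsilon}\lambda^*)\qquad\text{or}\qquad\mathrm{CP}(e^{-\epsilon}\varrho).$$

**Algorithm 2** (adaptive sieving). Set $I_0=K$. Round $i=0,1,\dots$ consists of two steps.

- **Step 1.** Solve the target restricted to $I_i$. Let $x^i$, $y^i$, $\lambda_i$ and $z^i=y^i/\lambda_i$ be its solution, residual, parameter and dual vector.
- **Step 2.** Compute $J_i=\{j\mid|a_j^Tz^i|>1\}$. If $J_i=\emptyset$, return $x^i$. Otherwise set $I_{i+1}=I_i\cup J_i$.

Each round uses the full matrix once. By (2.1), the output solves the target exactly. For the first target, this is the AS technique of [18] with zero tolerance and with all violating indices added.

Put $x^{-1}=x^*$ and $z^{-1}=z^*$, and define

$$v^i=z^i-z^{i-1},\qquad d_i=\operatorname{dist}\big(z^i,\operatorname{span}(z^{-1},\dots,z^{i-1})\big),\qquad\gamma_i^2=\sum_{j\in J_i}(|a_j^Tz^i|-1)^2.$$

**Lemma 6.1.** *Assume the conclusions of Proposition 3.3, and let $|\epsilon|$ be at most a small constant. Suppose that $I_i\setminus K$ is light.*

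(i) *The problem in round $i$ is feasible, and $x^i=x_{I_i}(t)$ for some $t$ with $|t|\asymp|\epsilon|$. Lemma 4.1 applies to $(z,v^i)$ for every $z$ on the segment $[z^{i-1},z^i]$.*

(ii) *We have $\|x^i-x^{i-1}\|\le C\alpha\|v^i\|$. Moreover,*

$$d_0\asymp\|v^0\|\asymp|\epsilon|/\alpha^2,\qquad d_i\asymp\|v^i\|\asymp\gamma_{i-1}/\sqrt m\quad(i\ge1).$$

*Proof.* (i) By Lemma 4.2, the restricted value function has elasticity in $[c_1,1]$ for $|t|\le r_2$. So it takes the value $e^{-\epsilon}\varrho$ at some $t$ with $|t|\asymp|\epsilon|$. For the first target, $t=\epsilon$.

By Lemma 4.2(ii), there is a set $L$ of at least $k/4$ indices that keep their signs in both $x^{i-1}$ and $x^i$. This gives tangentiality along the whole segment. Lemma 4.2(i) gives the bound on the distance to $z^*$.

(ii) Let $i=0$. Lemma 4.2 gives $\|v^0\|\le C|\epsilon|/\alpha^2$. We have

$$\|v^0\|\ge d_0=\|B(x^0-x^*)\|/\lambda_0\ge c\|x^0-x^*\|/\alpha.$$

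By (G2) and the lower bound on the elasticity,

$$C\alpha\sqrt m\,\|x^0-x^*\|\ge\big|\|y^0\|-\varrho\big|\ge c|\epsilon|\sqrt m.$$

These inequalities prove the assertions for $i=0$.

Let $i\ge1$. Write $J=J_{i-1}$, $\Delta x=x^i-x^{i-1}$ and $\Delta y=y^i-y^{i-1}$. The two problems have either the same parameter or the same residual norm. In both cases,

$$\langle\Delta y,v^i\rangle=\tfrac12\big(\lambda_i^{-1}+\lambda_{i-1}^{-1}\big)\|\Delta y\|^2.\tag{6.1}$$

Hence $\|\Delta y\|\le C\lambda^*\|v^i\|$. Conversely, $\lambda_i-\lambda_{i-1}=\bar a_L^T\Delta y$, so

$$\lambda_iv^i=\Delta y-(\bar a_L^T\Delta y)z^{i-1}.$$

Since $\|\bar a_L\|\|z^{i-1}\|\le C$, we obtain $\|\Delta y\|\asymp\lambda^*\|v^i\|$. Proposition 3.3(iv) now gives $\|\Delta x\|\le C\alpha\|v^i\|$.

We also have $\langle\Delta y,v^i\rangle=-\sum_j\Delta x_j\,a_j^Tv^i$. By (2.1), the terms with $j\in I_{i-1}$ contribute a nonpositive amount. A term with $j\in J$ contributes at most $|x_j^i|(|a_j^Tz^{i-1}|-1)$. With (6.1), this gives

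$$\lambda^*\|v^i\|^2\le C\|x^i_J\|\,\gamma_{i-1}.$$

The vectors $z^{-1},\dots,z^{i-1}$ lie in the span of $u$ and the columns in $I_{i-1}$. Therefore

$$d_i\ge\lambda_i^{-1}\operatorname{dist}\big(B_Jx_J^i,\operatorname{range}B_{I_{i-1}}\big)\ge c\sqrt m\,\|x_J^i\|/\lambda^*.$$

The last two displays give $\|v^i\|^2\le Cd_i\gamma_{i-1}/\sqrt m$.

On the other hand, $d_i\le\|v^i\|$. Since $z^i$ satisfies the constraints in $J$, Lemma 4.1(ii) gives $\gamma_{i-1}\le\|A_J^Tv^i\|\le C\sqrt m\|v^i\|$. So the three quantities are comparable. ∎

The lemma indicates the source of the exponent $3/2$. A step of scaled length $\beta$ violates about $\beta m$ constraints, each by about $\beta$ in the same scale. The next step then has scaled length about $\beta^{3/2}$. We now prove this in both directions.

**Theorem 6.2.** *There is a constant $\epsilon_0$ such that the following hold typically, for either target and each $\epsilon$ with $1/m\le|\epsilon|\le\epsilon_0$. Put*

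$$\Lambda:=\log_{3/2}\frac{\log m}{\log(1/|\epsilon|)}.$$

(i) *Every restricted problem is feasible and has at most $k+C|\epsilon|m<m$ variables. In every round,*

$$|J_i|\le m\,(C|\epsilon|)^{(3/2)^i}.$$

*Algorithm 2 performs at most $\Lambda+3$ rounds.*

(ii) *Suppose also that $\|x^\natural\|_0\le n/4$. Then*

$$|J_i|\ge m\,(c|\epsilon|)^{(3/2)^i}$$

*whenever the right side is at least $m^{1/3}$. Algorithm 2 performs at least $\Lambda-1$ rounds.*

*Proof.* (i) For a large constant $M$, put

$$\beta_i=M^{-1}4^{-i}(M^2|\epsilon|)^{(3/2)^i}.$$

Apply Lemma 4.3 with $r=1$ and $\beta=\beta_i$. The $j$th curve is the segment between iterates $i-1$ and $i$ of the whole procedure, including the warm start, run without column $j$. Take $T_j=\emptyset$ if these iterates do not exist. By Markov's inequality, typically, for all $i$,

$$X_0\le C2^im\beta_i,\qquad X_2\le C2^im\beta_i^3\alpha^{-4}.\tag{6.2}$$

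Here $C$ does not depend on $M$.

We show by induction that $I_i\setminus K$ is light and that $\|v^i\|\le\beta_i/\alpha^2$. For $i=0$, this follows from Lemma 6.1.

Assume the assertion for $i$, and let $j\in J_i$. Column $j$ has not been used, so the run without it has the same iterates through round $i$. We have $|a_j^Tz^{i-1}|\le1<|a_j^Tz^i|$. So the segment contains a crossing, and this crossing is counted by Lemma 6.1(i). The violation at $z^i$ is at most $|a_j^Tv^i|$. For large $M$, (6.2) gives

$$|J_i|\le2^{-i}m(M^2|\epsilon|)^{(3/2)^i},\qquad\gamma_i^2\le C2^im\beta_i^3\alpha^{-4}.\tag{6.3}$$

Thus $|I_{i+1}\setminus K|\le2M^2|\epsilon|m$. By Lemma 4.1(iii),

$$\sum_{j\in I_{i+1}\setminus K}\xi_j\le\sum_{l\le i}\sqrt{m|J_l|}\le4M|\epsilon|^{1/2}m.$$

So $I_{i+1}\setminus K$ is light if $\epsilon_0$ is small. Lemma 6.1(ii) and (6.3) give $\alpha^2\|v^{i+1}\|\le C2^{i/2}\beta_i^{3/2}$. This is at most $\beta_{i+1}$ when $\sqrt M\ge4C$, which completes the induction.

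Choose $\epsilon_0$ so that $M^2|\epsilon|\le|\epsilon|^{2/3}$. Then (6.3) forces $J_i=\emptyset$ when $i>\Lambda+1$. Hence there are at most $\Lambda+3$ rounds.

(ii) Let $\kappa_i=C_2^{-i-1}$ for a large constant $C_2$. Let $p_i$ be the standard Gaussian measure of

$$W_i=\{a\in\mathbb R^m\mid|a^Tz^l|\le1\text{ for }-1\le l<i,\ \ a^Tz^i\ge1+\kappa_id_i\}.$$

We first count the columns in $W_i$. Let $Z=\{j\mid x_j^\natural=0\}$, and fix sets $I_0\subset\dots\subset I_i$. The columns in $Z\setminus I_i$ are independent of $b$ and of all the other columns. Those remaining data determine $z^{-1},\dots,z^i$.

The run produces the given sets exactly when an event of the remaining data occurs and

$$|a_j^Tz^l|\le1\qquad(j\in Z\setminus I_i,\ -1\le l<i).$$

Conditionally on the sets and the remaining data, the columns in $Z\setminus I_i$ are therefore independent. Each lies in $W_i$ with probability at least $p_i$. If $|I_i|\le m$, there are at least $n/4$ of them. By Chernoff's bound, with probability $1-o(1)$, for all $i\le m$,

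$$|I_i|\le m\ \text{ and }\ np_i\ge m^{1/3}\quad\Longrightarrow\quad\text{at least $np_i/8$ columns lie in }W_i.\tag{6.4}$$

Next we bound $p_i$ from below on the event of part (i). By Lemma 6.1, $\sum_l\|x^l-x^{l-1}\|\le C|\epsilon|/\alpha$. The vector with entries $\sum_l|x_j^l-x_j^{l-1}|$ obeys the same norm bound. So a set $L\subseteq K^+$ of at least $k/4$ indices keeps its signs in all rounds. Thus $\bar a_L^Tz^l=1$ for every $l$.

Let $Y=\operatorname{span}(z^{-1},\dots,z^i)$, which has dimension $i+2$. Let $\zeta$ be the projection of $a-\bar a_L$ onto $Y$, so that $a^Tz^l=1+\zeta^Tz^l$. Consider the parallelepiped in $Y$ defined by

$$-\kappa_id_i\le\zeta^Tz^{i-1}\le0,\qquad 2\kappa_id_l\le\zeta^Tv^l\le3\kappa_id_l\quad(0\le l\le i).\tag{6.5}$$

For small $\epsilon_0$, we have $\sum_ld_l\le\alpha^{-2}$. So (6.5) implies $-3\kappa_i\alpha^{-2}\le\zeta^Tz^l\le0$ for $l<i$, and $\zeta^Tz^i\ge\kappa_id_i$. Hence it implies $a\in W_i$.

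The vectors $z^{i-1},v^0,\dots,v^i$ span the same volume as $z^*,v^0,\dots,v^i$, namely $\theta^{-1}\prod_ld_l$. Therefore the set (6.5) has volume $\kappa_i^{i+2}\theta d_i$.

Let $\zeta_{-1},\dots,\zeta_i$ be the coordinates of $\zeta$ in the Gram–Schmidt basis of $z^{-1},\dots,z^i$. On (6.5), we have $|\zeta_{-1}|=\theta|\zeta^Tz^*|\le C\kappa_i/\alpha$. Since $\|v^l\|\le Cd_l$, we also have

$$|\zeta_l|\le3\kappa_i+C\|(\zeta_{-1},\dots,\zeta_{l-1})\|.$$

Thus $\|\zeta\|\le C^{i+1}\kappa_i\le1$ if $C_2$ is large. By (4.1), the projection of $a$ onto $Y$ has squared norm at most $(\theta+C/\alpha)^2+C\le\theta_0^2+C$.

Multiplying the volume by the resulting lower bound on the Gaussian density gives

$$np_i\ge c^{(i+1)^2}m\,\alpha^2d_i.\tag{6.6}$$

Put $D_i=\alpha^2d_i$. When (6.4) applies, $\gamma_i^2\ge np_i\kappa_i^2d_i^2/8$. Lemma 6.1(ii) and (6.6) then give

$$D_0\ge c|\epsilon|,\qquad D_{i+1}\ge c^{(i+1)^2}D_i^{3/2}.$$

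The series $\sum_i(i+1)^2(2/3)^i$ converges. Taking logarithms, we find a constant $c'$ such that

$$np_i/8\ge m\,(c'|\epsilon|)^{(3/2)^i},$$

provided that (6.4) has applied in all earlier rounds. By induction, (6.4) applies as long as the right side is at least $m^{1/3}$. This proves the bound on $|J_i|$.

Choose $\epsilon_0$ so that $c'|\epsilon|\ge|\epsilon|^{3/2}$. Then $J_i\ne\emptyset$ for all $i\le\Lambda-2$, so there are at least $\Lambda-1$ rounds. ∎

The same estimates cover the nesting used in SMOP, with the secant iteration outside and the sieve inside. We retain the index set between evaluations, whereas [10] prunes it to the current support.

**Corollary 6.3.** *Let $0<|\epsilon|\le\epsilon_0$, with $\epsilon_0$ small enough. Solve $F(\ell)=e^{-2\epsilon}\varrho^2$ by secant iterations from $\ell^*$ and $e^{-2\epsilon}\ell^*$. Evaluate $F$ by sieving, starting from $K$ and retaining the index set. Typically, this solves $\mathrm{CP}(e^{-\epsilon}\varrho)$ exactly in at most $C(\log\log m)^2$ sieving rounds altogether. Each round has at most $k+C|\epsilon|m$ variables.*

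*Proof.* By the proof of Theorem 4.4, the new root is within relative distance $C|\epsilon|$ of $\ell^*$, and the new solution has at least $k/4$ nonzero entries. So the proof of Theorem 5.1 applies at the new level, with $4R$ in place of $R$. There are at most $\log_\tau\log m+C$ evaluations. Evaluation $l$ changes $\log\lambda$ by at most $C|\epsilon|8^{-l}$.

Repeat the proof of Theorem 6.2(i) for round $i$ of evaluation $l$, with

$$\beta_{l,i}=M^{-1}4^{-i-l}(M^2|\epsilon|)^{(3/2)^i}$$

and with $2^{i+l}$ in place of $2^i$ in (6.2). Deleting an unused column still leaves the whole run unchanged up to the current round.

The first step of each evaluation moves along the path restricted to the current index set. By Lemma 4.2, its length is at most $\beta_{l,0}/\alpha^2$. The later steps are covered by the proof of Lemma 6.1.

The first bound in (6.3) gains a factor $2^{-l}$. So the set of all added indices is light and has at most $C|\epsilon|m$ elements. Each evaluation takes at most $\log_{3/2}\log m+C$ rounds. ∎

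## 7. Conclusion

We have bounded both loops of the sieving based secant method in the Gaussian linear model, with constants independent of the dimensions. The secant method has order $(1+\sqrt5)/2$ on a neighborhood of fixed relative size, and it finds the exact solution with $\log_\tau\log m+O(1)$ subproblems. Adaptive sieving has order exactly $3/2$. From a warm start, it can be applied directly to the constrained problem, which then takes as many passes over the matrix as one regularized problem, up to an additive constant.

The results assume exact solution of the subproblems, a Gaussian design, a bounded signal-to-noise ratio, and a solution with order $m$ nonzero entries. We have not proved a matching lower bound for the secant method. Nor have we analyzed a sieve started from the empty set. These two questions remain open, as does the extension to the sorted $\ell_1$ and nuclear norms.
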